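\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1.}\ }
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\title[Self-organized rough volatility]{Gradient Market Making Organizes Itself into Log-Normal Rough Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
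The standard microscopic derivations of rough volatility start from order flow that excites itself, remembers its past with a power law and sits next to its threshold of stability. We show that market makers who learn by stochastic gradient descent (SGD) produce all three properties. Our desks correct their quotes along random signals that are correlated across the order book, with a step size that grows with their accumulated gain. They have no rule of self-excitation and no lookback horizons. We prove that the threshold of stability is the step at which they break even, and that the market reaches it from every initial step. If the eigenvalues of the signals decay as $j^{-1/\beta}$ with $\beta<1/2$, the variance of the mid price then becomes rough with the Hurst parameter $H=1/2-\beta$. Over a polynomial range of the capital base, its rescaled logarithm converges to the stationary fractional Ornstein--Uhlenbeck process, which is the model that Gatheral, Jaisson and Rosenbaum fitted to data. At the upper end of this range the fluctuations have order one. Every subsequential limit of the variance is then strictly positive, and its logarithm is a multiple of the same Gaussian process plus a smoother remainder. For $\beta\ge1/2$ the variance is asymptotically constant. The proofs treat the full discrete dynamics and freeze no part of the book.
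\end{abstract}
\maketitle

\section{Introduction}

The logarithm of volatility in many markets is well described by a fractional Ornstein--Uhlenbeck process with a Hurst parameter near $0.1$ \cite{GJR18}. The usual explanation is a Hawkes process whose kernel $\phi$ has a power-law tail and a norm close to one \cite{JR16,EFR18}. Ramachandran \cite{Ram26} recently asked whether market makers can generate such order flow on their own, and gave a model of gradient-based desks in which they do. The three ingredients of roughness are, however, inputs of that model. The desks are told to act more often after high activity, their volumes follow a power law over lookback horizons, and their sensitivity is set such that $\|\phi\|\to1$ at a prescribed rate. The limit theorem also freezes the contribution of each desk at its average. It thus remains open whether the gradient rule itself can lead to roughness, and why a market of such desks should lie at the threshold.

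In this work we answer both questions for a market in which the desks have to learn their targets. We start from the observation in \cite{Ram26} that latent information can correlate the noise of the desks across the book. At each step our desks see one number, the imbalance of the book along a random signal, which also moves the mid price. They take an SGD step on its square. The step size is an arbitrary smooth increasing function of their accumulated gain, with the one requirement that its range contains the step at which they break even.

The mechanism has three parts. First, the noise of an SGD step is proportional to the imbalance, so a large move of the price disturbs the whole book and raises the variance of later moves. Second, fine details of the book are corrected slowly. A signal of finite smoothness, with eigenvalues of order $j^{-1/\beta}$, therefore gives this excitation a power-law tail with the exponent $\alpha=1-\beta$. Third, the desks gain below the threshold $\|\phi\|=1$ and lose above it, so their capital carries the step to the threshold and holds it there (Theorem~\ref{thm:soc}).

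Our main result, Theorem~\ref{thm:rough}, describes the market after it has arrived. For $\beta<1/2$, the rescaled distance $q$ from the threshold, the variance $V$ and the mid price $P$ satisfy in the limit
\[
 V=1+\nu\,D^{\beta}q,\qquad dq=-\kappa Vq\,dt+V\,dW,\qquad dP=\sqrt V\,dB,
\]
where $D^\beta$ is the fractional derivative of order $\beta$. The variance is thus a fractional derivative of the capital of the desks. When the amplitude $\nu$ vanishes in the limit, the rescaled $\ln V$ converges to the fractional Ornstein--Uhlenbeck process with $H=1/2-\beta$. For every $\nu>0$, the variance never vanishes and $\ln V$ has the local behavior of fractional Brownian motion with a constant volatility of volatility. No parameter has to be tuned to a critical value, and the initial step may lie on either side of the threshold.

\subsection{Related literature}
We build on three lines of research.

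\runin{Rough volatility}
Hawkes processes with a norm tuned toward one lead to rough square-root processes \cite{JR16,EFR18,Ram26}. Their exponent has been tied to market impact \cite{JuR20} and to the persistence of order flow \cite{MORS26}. The rough Heston variance has an atom at zero \cite{BJ26}, whereas roughness is measured on logarithms. A log-normal limit is obtained in \cite{HHWX26} by prescribing a lasting impact of each order on volatility, and a rough order-flow limit for an equation with linear noise is left open in \cite{SR26}. Without the feedback of capital, an equation with linear noise such as ours describes the continuum pinning model, where $\alpha=1/2$ is known as the Harris threshold \cite{CSZ17,WY24}. To our knowledge, no earlier limit theorem derives the closeness to the threshold together with the roughness.

\runin{Criticality of markets}
Fitted Hawkes kernels have norms close to one \cite{HBB13}. The idea that capital flows into a strategy until it breaks even is taken from market ecology \cite{Far02}. Related ideas have been used to argue that markets organize themselves near a critical point \cite{CMZ01,Bou26}. We turn this argument into a theorem for one explicit market.

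\runin{Dynamics of SGD}
In high dimension the loss of SGD on least squares follows a deterministic Volterra equation with a critical step size \cite{PLPP21}, and a deterministic limit persists for adaptive steps \cite{CSG24}. Proposition~\ref{prop:kernel} is this known equation in our setting. Diffusive fluctuations for smooth covariances are studied in \cite{BGH23}, and a mean-field calculation in \cite{LLP26} shows that normalized SGD can settle at the edge of stochastic stability. Since $V_n$ is twice the loss of our SGD, Theorem~\ref{thm:rough} also shows that at this edge, on much longer time scales, the loss curve can stay random and become rough.

\subsection{Outline}
Section~\ref{sec:setting} defines the market. In Section~\ref{sec:flow} we derive the kernel, identify its threshold with the point of zero gain and compute the response of the book. Section~\ref{sec:soc} proves that the market reaches the threshold, and Section~\ref{sec:rough} proves the limit theorem. Section~\ref{sec:conclusion} lists what remains open.

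\section{Setting: market makers that learn from the imbalance}\label{sec:setting}

We describe the book and its signals (Section~\ref{sec:book}), the gradient rule (Section~\ref{sec:rule}), the capital of the desks (Section~\ref{sec:capital}) and the asymptotic regime (Section~\ref{sec:regime}).

\subsection{The order book and its signals}\label{sec:book}
In \cite{Ram26} each order has a target distance from the mid price. We keep the targets but hide them from the desks. We label the orders by $y\in[0,1]$ and write $e_n(y)$ for the gap at step $n$ between the signed distance of order $y$ and its target. A signal $X_n(y)$ states how strongly the information of step $n$ bears on each order. The desks observe only the imbalance $r_n$, which moves the mid price $P_n$,
\[
 r_n=\langle X_n,e_n\rangle=\sum_{j\ge1}X_{n,j}\,e_{n,j},\qquad P_{n+1}=P_n+r_n .
\]
This is a linear version of the imbalance in \cite{Ram26}, with random weights. The coordinates refer to an orthonormal basis that diagonalizes the covariance of the signals. A large parameter $d$ counts the correlation lengths of the signal that fit into the book.

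\begin{assumption}[Signals]\label{ass:signals}
The function $f\colon[0,\infty)\to(0,\infty)$ is nonincreasing, and $x^{1/\beta}f(x)$ has a positive finite limit as $x\to\infty$ for some $\beta\in(0,1)$. We have
\[
 X_{n,j}=\sqrt{\lambda_j}\,\xi_{n,j},\qquad\lambda_j=\frac{f(j/d)}{\sum_{i\ge1}f(i/d)},
\]
where the $\xi_{n,j}$ are i.i.d.\ and symmetric with variance one. The initial gaps $e_{0,j}$ are i.i.d.\ with $\E e_{0,j}^2=1$ and independent of the signals. Both laws are fixed and have all moments.
\end{assumption}

The decay of $f$ expresses the smoothness of the signal across the book. For example, a Mat\'ern signal of smoothness $h$ has $f(x)=(1+x^2)^{-h-1/2}$ in the cosine basis, and hence $\beta=1/(1+2h)$. The signals that are smoother than Brownian motion but not differentiable, $1/2<h<1$, will give exactly the range $0<H<1/6$.

Let $\F_n$ contain the initial gaps and all randomness before step $n$, and let $X_n$ be independent of $\F_n$. Given $\F_n$, the move $r_n$ is symmetric with the variance
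\[
 V_n=\sum_j\lambda_jE_{n,j},\qquad E_{n,j}=e_{n,j}^2 .
\]
We call $V_n$ the variance of the mid price and $E_{n,j}$ the energy of mode $j$.

\subsection{The gradient rule}\label{sec:rule}
A random volume $\varrho_n$ of desks acts in step $n$ and forms the mini-batch. These desks take a gradient step of size $\gamma_n$ on $r_n^2/2$,
\begin{equation}\label{eq:sgd}
 e_{n+1}=e_n-\gamma_n\varrho_n\,r_nX_n .
\end{equation}
As $e_n-e_0\in\ell^2$, every $V_n$ is almost surely finite.

\begin{assumption}[Mini-batch]\label{ass:batch}
Given $\F_n$ and $X_n$, the volume $\varrho_n$ has the law $\vartheta_+$ if $r_n\ge0$ and the law $\vartheta_-$ otherwise. Both laws are fixed and have bounded support in $[0,\infty)$. Their average $\vartheta$ has mean one, and its support contains at least two positive points.
\end{assumption}

The mini-batch thus does not respond to past activity. The reader may take $\vartheta_+=\vartheta_-$, as a difference between the two laws only creates a leverage effect. Writing $\vartheta(F)=\int F\,d\vartheta$, we define
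\begin{equation}\label{eq:constants}
 \gamma_\infty=\frac{2}{\vartheta(x^2)},\quad\upsilon(x)=\gamma_\infty x\Bigl(\frac{\gamma_\infty x}{2}-1\Bigr),\quad\sigma^2=3\,\vartheta(\upsilon^2)>0,\quad\chi=\sqrt{\frac8\pi}\,\frac{\vartheta_+(\upsilon)}{\sigma}.
\end{equation}
Note that $\vartheta(\upsilon)=0$.

\subsection{The capital of the desks}\label{sec:capital}
The gain of the desks in step $n$ is
\[
 G_n=\gamma_n\varrho_nr_n^2-\tfrac12(\gamma_n\varrho_nr_n)^2\|X_n\|^2=-\tfrac12\sum_j\bigl(E_{n+1,j}-E_{n,j}\bigr).
\]
The first form is the profit of a position $\gamma_n\varrho_nr_n$ that earns the move $r_n$ and pays a quadratic cost for displacing the book. The desks can compute it without knowing the targets. The second form is the decrease of the quadratic loss of \cite{Ram26} without its trend term. We measure the accumulated gain in units of a capital base $T\in\mathbb N$ and let it set the step,
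\[
 w_0=0,\qquad w_{n+1}=w_n+\frac{G_n}{T},\qquad\gamma_n=\gamma(w_n).
\]

\begin{assumption}[Step size]\label{ass:step}
The fixed function $\gamma\colon\R\to(0,\infty)$ is $C^2$ with $\gamma'>0$, and $\gamma(w_\infty)=\gamma_\infty$ for some $w_\infty\in\R$.
\end{assumption}

For instance, $\gamma(w)=\gamma_0e^{w}$ is allowed for every $\gamma_0>0$. We write $\kappa=\gamma'(w_\infty)$ and $I=\{w:|w-w_\infty|\le|w_\infty|+1\}$.

\subsection{The regime}\label{sec:regime}
We let $d\to\infty$ and observe the market around a late step $n_0$. Assumption~\ref{ass:signals} gives $\lambda_j\asymp d^{-1}(1+j/d)^{-1/\beta}$, and in particular $\|\lambda\|^2\asymp1/d$ for the $\ell^2$ norm. The number of modes that are corrected within about $1/z$ steps is measured by
\[
 \cN(z)=\sum_j\frac{\lambda_j}{z+\lambda_j}.
\]
Its terms decrease in $j$, so it differs from the corresponding integral by at most one. Dominated convergence in this integral gives a constant $c_\cN>0$ with
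\begin{equation}\label{eq:count}
 \cN(z)\asymp d\,(dz)^{-\beta}\ \text{ for }dz\le1,\qquad\cN(z)\sim c_\cN\,d\,(dz)^{-\beta}\ \text{ as }d\to\infty,\ dz\to0 .
\end{equation}
The amplitude of the fluctuations of the variance will be
\[
 \nu_d=\frac{2\sigma\sqrt T}{\cN\bigl(1/(2\gamma_\infty T)\bigr)}\asymp d^{-1/2}\Bigl(\frac Td\Bigr)^{H},\qquad H=\frac12-\beta .
\]

\begin{assumption}[Regime]\label{ass:regime}
For some constants $c_0,b_0>0$, we have $T\ge d^{1+c_0}$ and $T^{5/\beta}\le n_0\le d^{b_0}$. If $\beta<1/2$, then $\nu_d$ is bounded, that is, $T=O(d^{1+1/(2H)})$.
\end{assumption}

The assumption restricts only orders of magnitude. Assumptions~\ref{ass:signals}--\ref{ass:regime} hold throughout, and $d$ is large.

\runin{Conventions}
Constants $c,C,C_p$ do not depend on $d$. An event holds \emph{with overwhelming probability} if its complement has probability $O(d^{-k})$ for every $k$. We write $F\prec G$ or $F=O_\prec(G)$ if, for every $\epsilon>0$, we have $|F|\le d^{\epsilon}G$ with overwhelming probability, uniformly in all indices. Such bounds hold simultaneously for polynomially many indices, and they follow from $\|F\|_p\le C_pG$ for all $p$ when $G$ is deterministic. We write $\|\cdot\|_{p,n}$ for the $L^p$ norm given $\F_n$.

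We use Burkholder's inequality \cite[Theorem~21.1]{Bur73} in the following form. Let $\zeta_m$ be martingale differences with $\|\zeta_m\|_{p,m}\le C_p\sigma_m$ for all $p\ge2$, where $\sigma_m$ is $\F_m$-measurable. For deterministic $S$,
\begin{equation}\label{eq:burk}
 \sum_m\sigma_m^2\le S^2\quad\Longrightarrow\quad\Bigl\|\max_n\Bigl|\sum_{m<n}\zeta_m\Bigr|\Bigr\|_p\le C_p'S .
\end{equation}
If the condition holds only on an event, stopping shows that the maximum is $O_\prec(S)$ on that event.

\section{From the gradient rule to self-exciting order flow}\label{sec:flow}

We first compute the kernel that the gradient rule creates. We then show that its threshold is the point at which the desks break even, and we study how the book responds to a change of its energy.

\subsection{The kernel}
Let $\Delta E_n=E_{n+1}-E_n$, $g_n=\gamma_n/\gamma_\infty$ and $\mu=\E\xi^4-1\ge0$.

\begin{lemma}[One step]\label{lem:step}
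For every mode $j$,
\begin{equation}\label{eq:drift}
 \E[\Delta E_{n,j}\mid\F_n]=2\gamma_n\lambda_j\bigl(g_nV_n-E_{n,j}+\mu g_n\lambda_jE_{n,j}\bigr).
\end{equation}
If $w_n\in I$, every bounded $\F_n$-measurable sequence $c=(c_j)$ satisfies
\begin{equation}\label{eq:noise}
 \|\langle c,\Delta E_n\rangle\|_{p,n}^2\le C_p\,V_n\sum_j\lambda_jc_j^2\,(E_{n,j}+V_n).
\end{equation}
\end{lemma}

Each mode thus loses its own energy and receives the current variance, both at a rate proportional to $\lambda_j$.

\begin{proof}
We drop the index $n$. By \eqref{eq:sgd}, $\Delta E_j=-2\gamma\varrho\,rX_je_j+\gamma^2\varrho^2r^2X_j^2$. The products $rX_j$ and $r^2X_j^2$ are even in $X$ and vanish when $r=0$. As $X$ is symmetric, we may average $\varrho$ separately with the law $\vartheta$. Given $\F_n$ we have $\E[rX_j]=\lambda_je_j$ and $\E[r^2X_j^2]=\lambda_jV+\mu\lambda_j^2E_j$, which gives \eqref{eq:drift}. For \eqref{eq:noise} we use H\"older's inequality together with
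\[
 \|r\|_{p,n}^2\le C_pV,\qquad\Bigl\|\sum_jc_je_jX_j\Bigr\|_{p,n}^2\le C_p\sum_j\lambda_jc_j^2E_j,\qquad\Bigl\|\sum_jc_jX_j^2\Bigr\|_{p,n}\le C_p\sum_j\lambda_j|c_j| .
\]
The first two bounds follow from \eqref{eq:burk} and the third from Minkowski's inequality. Lastly, $(\sum_j\lambda_j|c_j|)^2\le\sum_j\lambda_jc_j^2$.
\end{proof}

\begin{proposition}[Self-excitation]\label{prop:kernel}
Suppose that the step is held at a value $\gamma\in\gamma(I)$. Let $g=\gamma/\gamma_\infty$ and $a_j=1-2\gamma\lambda_j(1-\mu g\lambda_j)$. Then
\[
 \E V_n=\sum_j\lambda_ja_j^n+\sum_{m<n}\phi(n-m)\,\E V_m,\qquad\phi(k)=2\gamma g\sum_j\lambda_j^2a_j^{k-1}.
\]
For $k\ge d$ we have $\phi(k)\asymp d^{-1}(k/d)^{-1-\alpha}$ with $\alpha=1-\beta$, and the norm of the kernel is
\[
 \Phi(\gamma)=\sum_{k\ge1}\phi(k)=\sum_j\frac{g\lambda_j}{1-\mu g\lambda_j}.
\]
\end{proposition}

The modes of the book thus play the role of the horizons in \cite{Ram26}.

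\begin{proof}
By \eqref{eq:drift}, $\E E_{n+1,j}=a_j\E E_{n,j}+2\gamma g\lambda_j\E V_n$. We iterate this identity and sum it with the weights $\lambda_j$. The norm is a geometric series. As $-\ln a_j\asymp\lambda_j$, the sum $\phi(k)$ is dominated by the modes with $\lambda_j\asymp1/k$, whose number has the order $d(k/d)^\beta$.
\end{proof}

On $\gamma(I)$ we have $\Phi(\gamma)=\gamma/\gamma_\infty+O(1/d)$ and $\Phi'(\gamma)=1/\gamma_\infty+O(1/d)$. There is therefore a unique threshold $\gamma_*=\gamma(w_*)$ in $\gamma(I)$ with $\Phi(\gamma_*)=1$, and $w_*=w_\infty+O(1/d)$.

\subsection{Breaking even}
We measure the distance of the capital from the threshold by
\[
 q_n=\frac{\sqrt T}{\sigma}\,(w_*-w_n),\qquad\text{such that}\qquad\sum_j\Delta E_{n,j}=2\sigma\sqrt T\,(q_{n+1}-q_n).
\]

\begin{proposition}[The desks break even at the threshold]\label{prop:capital}
There are $\F_n$-measurable variables $\varsigma_n,\kappa_n$ and martingale differences $\eta_n$ such that, whenever $w_n\in I$,
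\begin{equation}\label{eq:q}
 q_{n+1}-q_n=-\frac{\kappa_nV_n}{T}\,q_n+\frac{\eta_n}{\sqrt T}-(\varsigma_{n+1}-\varsigma_n).
\end{equation}
Here $0\le\varsigma_n\le CV_n/\sqrt T$ for all $n$. For $w_n\in I$ we have $c\le\kappa_n\le C$, $\kappa_n=\kappa+O(|w_n-w_*|+1/d)$, $\|\eta_n\|_{p,n}\le C_pV_n$ and
\begin{equation}\label{eq:eta}
 \bigl\|\eta_n-r_n^2\,\upsilon(\varrho_n)/\sigma\bigr\|_{p,n}\le C_pV_n\bigl(|w_n-w_*|+d^{-1/2}\bigr).
\end{equation}
\end{proposition}

Up to a small telescoping term, the expected gain thus has the sign of $1-\Phi(\gamma_n)$.

\begin{proof}
Let $g_*=\gamma_*/\gamma_\infty$ and $c_j=1/(1-\mu g_*\lambda_j)$, and set $\varsigma_n=\langle c-1,E_n\rangle/(2\sigma\sqrt T)$. The increment of $q+\varsigma$ is then $\langle c,\Delta E_n\rangle/(2\sigma\sqrt T)$. The equation $\Phi(\gamma_*)=1$ reads $\sum_j\lambda_jc_j=1/g_*$. Using it in \eqref{eq:drift}, together with $c_j(1-\mu g_n\lambda_j)=1-\mu(g_n-g_*)\lambda_jc_j$, we obtain
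\[
 \E[\langle c,\Delta E_n\rangle\mid\F_n]=2\gamma_n(g_n-g_*)\Bigl(\frac{V_n}{g_*}+\mu\sum_j\lambda_j^2c_jE_{n,j}\Bigr)=2\gamma_n(g_n-g_*)V_n\bigl(1+O(1/d)\bigr).
\]
By the mean value theorem, $g_n-g_*=-\gamma'(\tilde w)\,\sigma q_n/(\gamma_\infty\sqrt T)$ for some $\tilde w$ between $w_n$ and $w_*$. This gives the drift in \eqref{eq:q} and the properties of $\kappa_n$.

We let $\eta_n$ be $\langle c,\Delta E_n\rangle/(2\sigma)$ minus its conditional mean, and \eqref{eq:noise} gives its moments. As $c_j=1+O(1/d)$, the same bound shows that $\langle c,\Delta E_n\rangle/2$ differs from $-G_n$ by $O(V_n/d)$ in $\|\cdot\|_{p,n}$. In $G_n$ we replace $\gamma_n$ by $\gamma_\infty$, and we replace $\|X_n\|^2$ by one at the cost $C_p\|\lambda\|\le C_pd^{-1/2}$ in $L^p$. This turns $-G_n$ into $r_n^2\upsilon(\varrho_n)$, whose conditional mean is zero, and proves \eqref{eq:eta}.
\end{proof}

\subsection{The response of the book}
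At the threshold, the leading part of \eqref{eq:drift} is given by the operator $(Ax)_j=\lambda_j(\langle\lambda,x\rangle-x_j)$. It is self-adjoint on $\ell^2$, and
\[
 0\le-\langle x,Ax\rangle=\sum_j\lambda_j\bigl(x_j-\langle\lambda,x\rangle\bigr)^2\le\lambda_1\|x\|^2 .
\]
We define
\[
 h(t)=e^{tA}\lambda,\qquad u(t)=\langle\lambda,h(t)\rangle,\qquad U(t)=\frac1d\Bigl(1+\frac td\Bigr)^{-\beta}.
\]
Here $h_j(t)$ is the response of the variance, after the time $t$, to a unit of energy in mode $j$. It solves $h_j'=\lambda_j(u-h_j)$.

\begin{lemma}[Response]\label{lem:response}
The function $u$ is positive and decreasing, and the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $0\le h_j(t)\le(1+t)\lambda_j$ and $\sum_jh_j(t)=1$.
\item $\|h(t)\|^2=u(2t)$, $\ \sum_j\lambda_j(h_j(t)-u(t))^2=|u'(2t)|\ $ and $\ \|h'(t)\|^2=u''(2t)$.
\item $|u^{(k)}(t)|\le C(d+t)^{-k}U(t)$ for $k=0,1,2$.
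\item If $t_d/d\to\infty$, then $\cN(1/t_d)\,u(xt_d)\to x^{-\beta}/\Gamma(1-\beta)$ for every $x>0$.
\end{enumerate}
\end{lemma}

By (ii) and (iii), the weighted variance of $h_j$ around $u$ is integrable in time, although $u$ is not. Over long times the variance of the mid price therefore responds only to the total change of energy.

\begin{proof}
By the spectral theorem, $u(t)=\int e^{-tx}m(dx)$ for a positive measure $m$ on $[0,\lambda_1]$ of mass $\|\lambda\|^2\le C/d$. Solving the equation for $h_j$ with $0\le u\le1$ gives the bounds in (i), and $\sum_jh_j'=0$ gives the sum. The identities in (ii) follow from the self-adjointness of $A$.

The Laplace transforms satisfy $\hat h_j(z)=\lambda_j(1+\hat u(z))/(z+\lambda_j)$. Summing over $j$ with (i), we obtain
\[
 1+\hat u(z)=\frac{1}{z\,\cN(z)} .
\]
As $u$ decreases, $(1-e^{-1})\,t\,u(t)\le\hat u(1/t)\le t/\cN(1/t)$. With \eqref{eq:count} and $u(0)\le C/d$, this proves (iii) for $k=0$. The other cases follow from $x^ke^{-tx/2}\le C(d+t)^{-k}$ on $[0,\lambda_1]$.

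The function of $x$ in (iv) has the Laplace transform $\cN(1/t_d)/(z\cN(z/t_d))-\cN(1/t_d)/t_d$, which tends to $z^{\beta-1}$ by \eqref{eq:count}. By the continuity theorem \cite[Section~XIII.1]{Fel71}, its integrals over bounded intervals converge to those of $x^{-\beta}/\Gamma(1-\beta)$. Monotonicity then gives pointwise convergence.
\end{proof}

\section{The market finds the threshold}\label{sec:soc}

We now return to the market with its changing step and show that it forgets the initial step.

\begin{theorem}[Self-organization]\label{thm:soc}
Uniformly in $n_0/4\le n\le2n_0$,
\[
 1-\Phi(\gamma_n)\prec T^{-1/2},\qquad V_n-1\prec\begin{cases}\nu_d,&\beta<1/2,\\ d^{-1/2},&\beta\ge1/2 .\end{cases}
\]
\end{theorem}

The norm of the kernel thus approaches one for every $\beta$ and every initial step. If $\nu_d\asymp1$, then $T^{-1/2}\asymp(T/d)^{-\alpha}$, which is the rate that \cite{JR16,Ram26} impose on the time scale $T/d$. For $\beta\ge1/2$ the variance has no fluctuations of order one.

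A market that starts above the threshold first passes through a burst of variance. We therefore work with a decreasing envelope. Fix $\delta\in(0,1/4)$, let $N=2n_0$ and $\ell=T^{3/\beta}$, and set
\[
 \psi(n)=1+\frac Td\Bigl(1+\frac n\ell\Bigr)^{-\beta/2},\qquad M_n=d^{\delta}\psi(n),\qquad\tau=\inf\{n:\ w_n\notin I\text{ or }V_n>M_n\}.
\]
We have $\psi(n)\le2$ for $n\ge n_0/8$, and
\begin{equation}\label{eq:envelope}
\begin{gathered}
 M_m\le CM_n\ \text{ for }m\ge n/4,\qquad\sum_{m<n}M_m\le CnM_n,\qquad M_0\le2d^{-3/4}T,\\
 T\,U(n)\le\psi(n),\qquad M_0\,U(n)^{1/2}\le2d^{-1/2}M_n .
\end{gathered}
\end{equation}
Until we have shown that $\tau>N$, every estimate at a step $n\le N$ is understood on the event $\{n\le\tau\}$. Since $V_0\prec1$, we have $\tau\ge1$ with overwhelming probability. For $n<\tau$, the triangle inequality gives
\[
 V_{n+1}^{1/2}\le V_n^{1/2}+C|r_n|\Bigl(\sum_j\lambda_jX_{n,j}^2\Bigr)^{1/2}\le V_n^{1/2}\bigl(1+O_\prec(d^{-1/2})\bigr).
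\]
With overwhelming probability we thus have $V_n\le CM_n$ for all $n\le\tau\wedge N$, including $n=\tau$.

\subsection{The energy of single modes}

\begin{lemma}[Single modes]\label{lem:modes}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Simultaneously for all sequences $c$ with values in $[0,2]$,
\[
 \sum_j\lambda_jc_jE_{n,j}\prec M_n\Bigl(\sum_j\lambda_jc_j+N^{-2}\Bigr).
\]
\item With overwhelming probability, $V_n\ge cT^2/n$ for all $\ell\le n\le\tau\wedge N$.
\end{enumerate}
\end{lemma}

No mode thus gathers much more energy than the envelope allows, and the modes that are still uncorrected keep the market from coming to rest.

\begin{proof}
For $n<\tau$, the increment of $e_{n,j}$ has the conditional mean $-\gamma_n\lambda_je_{n,j}$, and its $\|\cdot\|_{p,n}$ norm is at most $C_p(\lambda_jM_n)^{1/2}$. For $p\ge2$ and $\E[Z\mid Y]=0$ we have $\|Y+Z\|_p^2\le\|Y\|_p^2+(p-1)\|Z\|_p^2$ by \cite[Proposition~2.1]{Rio09}. Hence $x_n=\|e_{n,j}\one_{\{n\le\tau\}}\|_p^2$ satisfies $x_{n+1}\le(1-c\lambda_j)x_n+C_p\lambda_jM_n$, and
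\[
 x_n\le C_p+C_p\sum_{m<n}\lambda_j(1-c\lambda_j)^{n-1-m}M_m\le C_p'M_n .
\]
In the last step we used \eqref{eq:envelope}, together with the fact that the weights have a bounded sum and are at most $C/n$ for $m<n/2$. Now choose $J\le d^{C}$ with $\sum_{j>J}\lambda_j\le N^{-2}$. A union bound gives $\max_{j\le J}E_{n,j}\prec M_n$, and Minkowski's inequality gives $\sum_{j>J}\lambda_jE_{n,j}\prec M_nN^{-2}$. This proves (i).

For (ii), let $j_n$ be the first index with $\lambda_j\le1/(nT)$. Then $j_n\ge cd\,n^\beta\ge cT^3$, and $\lambda_j\asymp1/(nT)$ for $j_n\le j<2j_n$. For these modes we sum the drift and apply \eqref{eq:burk} to the rest, which gives
\[
 |e_{n,j}-e_{0,j}|\prec n\lambda_j\sqrt{M_0}+(n\lambda_jM_0)^{1/2}\le C(M_0/T)^{1/2}\le Cd^{-3/8}.
\]
With overwhelming probability the initial energies of these $j_n$ modes sum to at least $j_n/2$. Their energies at step $n$ then sum to at least $j_n/5$, and $V_n\ge cj_n/(nT)$.
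\end{proof}

\subsection{The variance as a function of the capital}
The modes relax in the clock $s_n=2\sum_{m<n}\gamma_m$. For $m\le n\le\tau$ we have $s_n-s_m\asymp n-m$.

\begin{lemma}[Variance and capital]\label{lem:duhamel}
We have
\[
 V_n=1+2\sigma\sqrt T\sum_{m<n}u(s_n-s_{m+1})\,(q_{m+1}-q_m)+R_n,\qquad R_n\prec d^{-1/2}M_n .
\]
\end{lemma}

The whole book thus enters the variance through the single path $q$. The error does not grow with the number of steps, which is what replaces the freezing in \cite{Ram26}.

\begin{proof}
Let $t_m=s_n-s_{m+1}$. As $V_n=\langle h(0),E_n\rangle$, telescoping gives
\[
 V_n=\langle h(s_n),E_0\rangle+\sum_{m<n}\Bigl(\langle h(t_m),\Delta E_m\rangle-\langle h(t_m+2\gamma_m)-h(t_m),E_m\rangle\Bigr).
\]
We split $h_j(t_m)=u(t_m)+(h_j(t_m)-u(t_m))$ in the first product. The part $u(t_m)$ gives the sum in the lemma. For the other part we use \eqref{eq:drift}, $\lambda_j(h_j-u)=-h_j'$ and $\sum_jh_j'=0$. For $\F_m$-measurable $t\ge0$ they give
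\[
 \langle h(t)-u(t),\Delta E_m\rangle=2\gamma_m\langle h'(t),E_m\rangle-2\mu\gamma_mg_m\sum_j\lambda_jh_j'(t)E_{m,j}+\zeta_m(t),
\]
where $\zeta_m(t)$ has conditional mean zero. We take this identity as the definition of $\zeta_m(t)$ for all $t$. The first term on the right cancels the first-order Taylor term of $\langle h(t+2\gamma_m)-h(t),E_m\rangle$. As $h_j''=\lambda_j(u'-h_j')$, we obtain
\[
 R_n=\langle h(s_n),E_0-1\rangle+\sum_{m<n}\zeta_m(t_m)+\sum_{m<n}b_m,\qquad|b_m|\le C\sup_t\sum_j\lambda_j\bigl(|h_j'(t)|+|u'(t)|\bigr)E_{m,j},
\]
where the supremum runs over $t_m\le t\le t_m+2\gamma_m$. We bound the three terms from last to first.

Both $\sum_j\lambda_j|h_j'|$ and $|u'|$ are at most $\|\lambda\|\,\|h'\|$. By Lemmas~\ref{lem:response} and~\ref{lem:modes}(i),
\[
 \sum_{m<n}|b_m|\prec\sum_{m<n}M_m\Bigl(\frac{d^{-1/2}\,U(n-m)^{1/2}}{d+n-m}+N^{-2}\Bigr)\le\frac{CM_n}{d}.
\]
For the last step we used $M_m\le CM_n$ when $m\ge n/2$. The steps $m<n/2$ contribute at most $Cd^{-1/2}M_0U(n)^{1/2}$, which \eqref{eq:envelope} bounds, and the terms with $N^{-2}$ are negligible as $N\ge T^5$.

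The arguments $t_m$ in the second term are not adapted. We therefore fix a point $t$ in a grid of mesh $N^{-3}$ in $[0,CN]$. As $s_{m+1}$ is $\F_m$-measurable, the variables $\zeta_m(t-s_{m+1})\one_{\{m<\tau,\ s_{m+1}\le t\}}$ are martingale differences. Let $\sigma_m$ be their bounds from \eqref{eq:noise}. On the event that $t$ is the first grid point not below $s_n$, Lemmas~\ref{lem:response} and~\ref{lem:modes}(i) give
\[
 \sum_{m<n}\sigma_m^2\prec\sum_{m<n}M_m^2\Bigl(\frac{U(n-m)}{d+n-m}+N^{-2}\Bigr)\le C\Bigl(\frac{M_n^2}{d}+M_0^2\,U(n)\Bigr)\le\frac{CM_n^2}{d}.
\]
By \eqref{eq:burk} and a union bound over the grid, $\sum_{m<n}\zeta_m(t-s_{m+1})\prec d^{-1/2}M_n$ at this grid point. Since $|h_j'|\le\lambda_j$ and $|h_j''|\le2\lambda_j$, the function $\zeta_m$ has a Lipschitz constant of at most $C(V_m+V_{m+1}+|G_m|)\prec T$. Replacing $t$ by $s_n$ thus costs $O_\prec(TN^{-2})$.

Lastly, at each grid point $\langle h(t),E_0-1\rangle$ is a sum of independent centered variables, so it is $O_\prec(\|h(t)\|)=O_\prec(d^{-1/2})$. Its Lipschitz constant in $t$ is at most $V_0+1\prec1$, and the same bound holds at $t=s_n$.
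\end{proof}

Summation by parts turns Lemma~\ref{lem:duhamel} into
\begin{equation}\label{eq:parts}
 V_n-1=\sum_{m<n}\varpi_{n,m}\,(q_n-q_m)+2\sigma\sqrt T\,u(s_n)\,(q_n-q_0)+R_n,
\end{equation}
where by Lemma~\ref{lem:response}(iii)
\begin{equation}\label{eq:weights}
 0\le\varpi_{n,m}=2\sigma\sqrt T\bigl(u(s_n-s_{m+1})-u(s_n-s_m)\bigr)\le C\sqrt T\,\frac{U(n-m)}{d+n-m}\le C\nu_d\,\frac{T^{\beta}}{(n-m)^{1+\beta}} .
\end{equation}

\subsection{The return of the capital}
Let $Z_n=T^{-1/2}\sum_{k<n\wedge\tau}\eta_k$. If $m<n\le\tau$ and $V_k\le M$ for $m\le k\le n$, then \eqref{eq:q} gives
\begin{equation}\label{eq:increment}
 |q_n-q_m|\le CM\,\frac{n-m}{T}\max_{m\le k\le n}|q_k|+|Z_n-Z_m|+\frac{CM}{\sqrt T}.
\end{equation}

\begin{lemma}[Return of the capital]\label{lem:return}
Fix steps $m<m'$ and a number $1\le M\le Td^{-1/2}$. There is a random variable $\Xi$ with $\|\Xi\|_p\le C_p(1+M(m'-m)/T)^{1/p}$ for all $p\ge2$, such that
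\[
 |q_n|\le\exp\Bigl(-\frac cT\sum_{k=m}^{n-1}V_k\Bigr)|q_m|+\sqrt M\,\Xi
\]
whenever $m\le n\le m'\wedge\tau$ and $V_k\le M$ for $m\le k\le n$.
\end{lemma}

A high variance raises the noise of the capital, but it also speeds up its return. The bound is therefore $\sqrt M$ rather than $M$, and this gain closes all estimates below.

\begin{proof}
We cut $[m,m']$ into blocks, and we end a block as soon as $\sum_kV_k\one_{\{V_k\le M\}}$ over this block reaches $T$. The endpoints are stopping times, and there are at most $1+M(m'-m)/T$ blocks. On each block $T^{-1}\sum_kV_k^2\one_{\{V_k\le M\}}\le2M$. By \eqref{eq:burk}, the martingale with the increments $(Z_{k+1}-Z_k)\one_{\{V_k\le M\}}$ has on each block an oscillation of $L^p$ norm at most $C_p\sqrt M$. Let $\sqrt M\,\Xi'$ be the largest of these oscillations. Then $\Xi'$ has the stated moments.

Under the conditions of the lemma, this martingale has the increments of $Z$ on $[m,n]$, and $\varsigma_k\le C\sqrt M$. With $p_k=\prod_{l=k}^{n-1}(1-\kappa_lV_l/T)$, whose factors lie in $[0,1]$, the solution of \eqref{eq:q} is
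\[
 q_n=p_mq_m+\sum_{k=m}^{n-1}p_{k+1}\bigl((Z-\varsigma)_{k+1}-(Z-\varsigma)_k\bigr).
\]
The weights $p_k$ increase in $k$. By Abel summation, each block contributes at most its largest weight times the oscillation of $Z-\varsigma$. The largest weight of the $i$-th block before the last is at most $e^{-c(i-1)}$. Summing over $i$ proves the claim with $\Xi=C(1+\Xi')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soc}]
Let $n\le\tau\wedge N$. Lemma~\ref{lem:return} with $m=0$ and $M=CM_0$ gives $|w_n-w_*|\le|w_*|+O_\prec(d^{-3/8})$. With overwhelming probability we thus have $w_n\in I$ and $|q_n|\le C\sqrt T$ for all these $n$.

If $n<8\ell$, the terms with $q$ in \eqref{eq:parts} are together at most $CTu(0)\le C\psi(n)$. Now let $n\ge8\ell$. The terms with $m<n/2$ and the term with $q_0$ are together at most $CT\,U(n)\le C\psi(n)$. By Lemma~\ref{lem:modes}(ii), the $V_k$ with $n/4\le k<n/2$ sum to at least $cT^2$. Lemma~\ref{lem:return}, started at $\lceil n/4\rceil$ with $M=CM_n$, therefore gives $q_m\prec\sqrt{M_n}$ for $n/2\le m\le n$. Combining this bound with \eqref{eq:increment} and \eqref{eq:burk}, we obtain
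\begin{equation}\label{eq:modulus}
 q_n-q_m\prec\min\Bigl\{\sqrt{M_n},\ M_n\sqrt{(n-m)/T}\Bigr\},\qquad n/2\le m<n .
\end{equation}
By \eqref{eq:weights}, the terms with $m\ge n/2$ in \eqref{eq:parts} are thus dominated in the sense of $\prec$ by
\[
\begin{aligned}
 &\nu_d\int_0^\infty x^{-1-\beta}\min\bigl\{\sqrt{M_n},M_n\sqrt x\bigr\}\,dx\le C\nu_dM_n^{1-H}&&\text{if }\beta<1/2,\\
 &M_n\sum_{k\le N}\frac{U(k)\sqrt k}{d+k}\le Cd^{-1/2}M_n\ln N&&\text{if }\beta\ge1/2 .
\end{aligned}
\]
As $M_n=d^\delta\psi(n)\ge d^\delta$, each of these contributions to $V_n$, and also $1+R_n$, is smaller than $M_n$ by a power of $d$. Hence $V_n\le M_n$ and $w_n\in I$ for all $n\le\tau\wedge N$, which means that $\tau>N$ with overwhelming probability.

For $n\ge n_0/8$ we have $M_n\le2d^\delta$, where $\delta$ is arbitrary, and $T\,U(n)\le CT^{-4}$. The bounds above therefore give the claim for $V_n-1$, and they give $q_n\prec1$. Lastly, $|1-\Phi(\gamma_n)|\le C|q_n|/\sqrt T$.
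\end{proof}

We record what the proof gives for steps $m,n\in[n_0/4,2n_0]$,
\begin{equation}\label{eq:apriori}
\begin{gathered}
 V_n\prec1,\qquad q_n\prec1,\qquad q_n-q_m\prec\sqrt{|n-m|/T},\\
 R_n\prec d^{-1/2},\qquad\gamma_n-\gamma_\infty\prec d^{-1/2},\qquad\max_j\lambda_jE_{n,j}\prec d^{-1}.
\end{gathered}
\end{equation}
The last bound is Lemma~\ref{lem:modes}(i) with $c$ the indicator of one mode.

\section{Roughness}\label{sec:rough}

From now on $\beta<1/2$, and we fix $\delta=1/8$ in the definition of $\tau$. We measure time in units of the capital base. At $t=(n-n_0)/T$ we set
\[
 q^d_t=q_n,\qquad V^d_t=V_n,\qquad Y^d_t=\frac{V_n-1}{\nu_d},\qquad P^d_t=\frac{P_n-P_{n_0}}{\sqrt T}.
\]
We interpolate linearly and extend the paths as constants beyond $|t|\le L_*=n_0/(2T)$. Convergence in law refers to locally uniform convergence on $\R$. The fractional derivative is
\[
 D^\beta q(t)=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty\frac{q_t-q_{t-x}}{x^{1+\beta}}\,dx .
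\]
For a two-sided Brownian motion $W$, let
\[
 q^0_t=\int_{-\infty}^te^{-\kappa(t-s)}\,dW_s,\qquad Y^0=D^\beta q^0 .
\]
As $D^\beta$ has the Fourier multiplier $(i\xi)^\beta$, the stationary Gaussian process $Y^0$ has the spectral density $|\xi|^{1-2H}/(2\pi(\kappa^2+\xi^2))$. By \cite{CKM03}, it is therefore the stationary fractional Ornstein--Uhlenbeck process
\[
 dY^0=-\kappa Y^0\,dt+\sqrt{c_H}\,dB^H,\qquad c_H=\frac{1}{\Gamma(2H+1)\sin(\pi H)},
\]
where $B^H$ is a standard fractional Brownian motion.

\begin{theorem}[Self-organized rough volatility]\label{thm:rough}
Let Assumptions~\ref{ass:signals}--\ref{ass:regime} hold with $\beta<1/2$ and $\nu_d\to\nu\in[0,\infty)$. Then $(q^d,Y^d,P^d)$ is tight. For every limit $(q,Y,P)$ there are two-sided Brownian motions $W$ and $B$ with the correlation $\chi$ such that, with $V=1+\nu Y$,
\begin{equation}\label{eq:limit}
 Y=D^\beta q,\qquad dq=-\kappa Vq\,dt+V\,dW,\qquad dP=\sqrt V\,dB .
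\end{equation}
Along the same subsequence, $\sqrt T\,(1-\Phi(\gamma_n))$ converges to $\kappa\sigma q/\gamma_\infty$. Moreover, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\nu=0$, the whole sequence converges, and
\[
 \bigl(\nu_d^{-1}\ln V^d,\ P^d\bigr)\longrightarrow(Y^0,B)\qquad\text{in law}.
\]
\item If $\nu>0$, then almost surely $V_t>0$ for all $t\in\R$, and $\ln V-\nu Y^0$ is locally H\"older continuous of every order below $2H$.
\end{enumerate}
\end{theorem}

In both cases the logarithm of the variance has the roughness $H=1/2-\beta=\alpha-1/2$, and the limiting equation does not involve the initial step. Case (i) covers all capital bases with $d^{1+c_0}\le T\ll d^{1+1/(2H)}$, and case (ii) is the upper end of this range.

We first remove the random clock and prove tightness (Section~\ref{sec:tight}). We then pass to the limit (Section~\ref{sec:limit}) and study the logarithm of the variance (Section~\ref{sec:log}).

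\subsection{Tightness}\label{sec:tight}
Let
\[
 \omega_k=\cN\bigl(1/(2\gamma_\infty T)\bigr)\Bigl(u\bigl(2\gamma_\infty(k-1)\bigr)-u(2\gamma_\infty k)\Bigr),\qquad k\ge1 .
\]
By Lemma~\ref{lem:response}, we have $0\le\omega_k\le CT^\beta k^{-1-\beta}$ and $\sum_{k>xT}\omega_k\to x^{-\beta}/\Gamma(1-\beta)$ for every $x>0$. These weights thus discretize $D^\beta$.

\begin{lemma}[Discrete fractional derivative]\label{lem:discrete}
There is $c_1>0$ such that, for $n_0/2\le n\le2n_0$,
\[
 \frac{V_n-1}{\nu_d}=\sum_{1\le k\le n_0/4}\omega_k\,(q_n-q_{n-k})+O_\prec(d^{-c_1}).
\]
\end{lemma}

\begin{proof}
We divide \eqref{eq:parts} by $\nu_d$. By \eqref{eq:apriori}, $R_n/\nu_d\prec(T/d)^{-H}\le d^{-c_0H}$. The lags above $n_0/4$ and the term with $q_0$ contribute at most $CT\,U(n_0)/\nu_d\le CT^{-3}$. For the other lags, $\varpi_{n,n-k}/\nu_d$ and $\omega_k$ are the same multiple of the integrals of $|u'|$ over two intervals. By \eqref{eq:apriori}, the lengths of these intervals differ by $O_\prec(d^{-1/2})$ and their positions by $O_\prec(kd^{-1/2})$. Lemma~\ref{lem:response}(iii) gives $\varpi_{n,n-k}/\nu_d-\omega_k\prec d^{-1/2}T^\beta k^{-1-\beta}$. Since $q_n-q_{n-k}\prec\min\{1,\sqrt{k/T}\}$ and $\beta<1/2$, these errors sum to $O_\prec(d^{-1/2})$.
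\end{proof}

The bounds \eqref{eq:apriori} lose a small power of $d$, which we now remove. For $L\ge1$, let $V^*(L)$ and $q^*(L)$ be the maxima of $V_n$ and $|q_n|$ over the steps $n\in[n_0/4,2n_0]$ with $|n-n_0|\le LT$. Let $\theta=\beta H/8$ and
\[
 \Lambda=1\vee\sup_{L\ge1}L^{-\theta}\max\bigl\{V^*(L),\ q^*(L)^{2/(1+H)}\bigr\}.
\]

\begin{lemma}[Bounds of order one]\label{lem:tight}
With overwhelming probability, $\Lambda$ is at most a random variable whose moments of every order are bounded uniformly in $d$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$ be small in terms of $\beta$. For dyadic numbers $1\le L\le L_*$ and $1\le M\le d^{1/4}$, we consider two variables on the window $|n-n_0|\le LT$. The first is the variable of Lemma~\ref{lem:return}. The second is $1/M$ times the H\"older constant of order $1/2-\epsilon$, over lags of at most one in the time $t$, of the martingale with the increments $(Z_{k+1}-Z_k)\one_{\{V_k\le M\}}$. By Lemma~\ref{lem:return}, \eqref{eq:burk} and Kolmogorov's criterion, their sum $\Xi_{L,M}$ has an $L^p$ norm of at most $C_p(LM)^{1/p}$ for large $p$. Hence
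\[
 \Xi=1+\sup_{L,M}\,(LM)^{-\epsilon}\,\Xi_{L,M}
\]
has all moments bounded uniformly in $d$.

We work on the event that $\tau>N$, that $\nu_d$ times the error in Lemma~\ref{lem:discrete} is at most $1/4$, and that all $V_n$ and $q_n^2$ with $n\in[n_0/4,2n_0]$ are at most $\min\{d^{1/8},L_*^{\theta/2}\}$. It has overwhelming probability by \eqref{eq:apriori}. On this event $\Lambda\le L_*^{\theta/2}$, and only $L\le\sqrt{L_*}$ matter in the definition of $\Lambda$. Fix such an $L$ and let $K=\Lambda L^\theta$.

\runin{The capital}
Let $L'$ be the smallest dyadic number above $\max\{2L,\ C_1\Lambda^{2/\beta}\}$, where $C_1$ is a large constant. Then $L'\le CL\Lambda^{2/\beta}\le L_*$. We sum Lemma~\ref{lem:discrete} over the steps $n$ with $-L'T\le n-n_0<-L'T/2$. The differences telescope, such that $|\sum_n(q_n-q_{n-k})|\le2\min\{k,L'T\}\,q^*(L'+k/T)$. As $\theta<\beta/2$, we obtain
\[
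 \frac1T\sum_nV_n\ge\frac{3L'}{8}-C\Lambda\int_0^\infty\frac{\min\{x,L'\}\,(L'+x)^\theta}{x^{1+\beta}}\,dx\ge\frac{3L'}{8}-C\Lambda L'^{\,1-\beta/2}\ge\frac{L'}{4}.
\]
We now apply Lemma~\ref{lem:return} from the step $n_0-L'T$, with the smallest dyadic $M\ge1\vee V^*(L')$. Since $M\le2\Lambda L'^{\,\theta}$ and $\Lambda\le L'^{\,\beta/2}$,
\[
 q^*(L)\le e^{-cL'}\Lambda L'^{\,\theta}+C\,\Xi\,L'^{\,\epsilon}(\Lambda L'^{\,\theta})^{1/2+\epsilon}\le C\,\Xi\,K^{1/2+H/4}.
\]
Indeed, the first term is bounded. After inserting $L'\le CL\Lambda^{2/\beta}$, the second term has at $\epsilon=0$ the exponents $1/2+H/8$ in $\Lambda$ and $\theta/2$ in $L$, and both are strictly below those on the right.

\runin{The variance}
Let $|n-n_0|\le LT$ and $x=k/T$. By \eqref{eq:increment} for small lags, and by the definition of $\Lambda$ for large lags,
\[
 |q_n-q_{n-k}|\le\begin{cases}CK^{1+(1+H)/2}\,x+C\,\Xi\,(LK)^{\epsilon}K\,x^{1/2-\epsilon},&x\le1/K,\\ CK^{(1+H)/2}(1+x)^\theta,&x>1/K .\end{cases}
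\]
We insert these bounds into Lemma~\ref{lem:discrete}. Using $\beta=1/2-H$ and $L\le K^{1/\theta}$, we obtain for small $\epsilon$
\[
 V^*(L)\le2+CK^{(1+H)/2+\beta}+C\,\Xi\,(LK)^{\epsilon}K^{1-H+\epsilon}\le C\,\Xi\,K^{1-H/2}.
\]
As $(1+H/2)/(1+H)\le1-H/3$, the two bounds together give $\Lambda\le C\,\Xi^2\Lambda^{1-H/3}$. Hence $\Lambda\le C\,\Xi^{6/H}$.
\end{proof}

\subsection{The limit}\label{sec:limit}
Let $Z^d$ be the path $Z_n-Z_{n_0}$ in the time $t$. We also stop $P^d$ at $\tau$, which changes it only on a negligible event.

\begin{proposition}[Limiting equations]\label{prop:limit}
The processes $(q^d,Y^d,Z^d,P^d)$ are tight. Every limit satisfies $Y=D^\beta q$, $V=1+\nu Y\ge0$ and $dq=-\kappa Vq\,dt+dZ$. In the filtration generated by $q$ and by their own increments, $Z$ and $P$ have martingale increments with
\[
 d\langle Z\rangle=V^2dt,\qquad d\langle P\rangle=V\,dt,\qquad d\langle Z,P\rangle=\chi V^{3/2}dt .
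\]
Moreover, $\sup_t(1+|t|)^{-\theta}(|q_t|+V_t)$ has all moments.
\end{proposition}

\begin{proof}
For $n<\tau$ we have $V_n\le T$. Lemma~\ref{lem:tight} thus bounds all moments of $V_n\one_{\{n<\tau\}}$, uniformly in $d$ and for $t$ in a compact set. By Burkholder's inequality, the increments of $Z^d$ and $P^d$ over a lag $x$ then have $L^p$ norms of at most $C_p\sqrt x$. Their H\"older constants of any order $a\in(\beta,1/2)$ on compact sets are therefore tight, and by \eqref{eq:increment} so are those of $q^d$.

Along a subsequence, we may assume by Skorokhod's representation that $q^d$, $Z^d$, $P^d$, $\Lambda$, these H\"older constants and the maximal error in Lemma~\ref{lem:discrete} converge almost surely. In the sum of that lemma, the lags $k/T<\epsilon$ contribute $O(\epsilon^{a-\beta})$ and the lags $k/T>1/\epsilon$ contribute $O(\epsilon^{\beta-\theta})$. In between, the weights converge to those of $D^\beta$. Hence $Y^d\to D^\beta q$ locally uniformly. The growth bound follows from Lemma~\ref{lem:tight} and Fatou's lemma. By \eqref{eq:apriori}, $\kappa_n\to\kappa$ and $\varsigma_n\to0$ uniformly, such that the sum of \eqref{eq:q} converges to the equation for $q$.

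It remains to compute the brackets. Given $\F_n$, the move $r_n$ is a sum of independent symmetric terms with the variances $\lambda_jE_{n,j}\prec1/d$. A direct expansion gives $\E[r_n^4\mid\F_n]=3V_n^2+O_\prec(1/d)$. Lindeberg's replacement method applies to $|x|^3$, whose second derivative is Lipschitz, and gives
\[
 \E\bigl[|r_n|^3\mid\F_n\bigr]=\sqrt{8/\pi}\;V_n^{3/2}+O\Bigl(\sum_j(\lambda_jE_{n,j})^{3/2}\Bigr)=\sqrt{8/\pi}\;V_n^{3/2}+O_\prec(d^{-1/2}).
\]
Since $\vartheta_-(\upsilon)=-\vartheta_+(\upsilon)$, we obtain from \eqref{eq:eta} and \eqref{eq:constants}
\[
 \E[\eta_n^2\mid\F_n]=V_n^2+O_\prec(d^{-1/2}),\qquad\E[\eta_nr_n\mid\F_n]=\chi V_n^{3/2}+O_\prec(d^{-1/2}),
\]
while $\E[r_n^2\mid\F_n]=V_n$. The two discrete martingales and their compensated products have uniformly bounded moments on compact sets. Their martingale property thus passes to the limit.
\end{proof}

\subsection{The logarithm of the variance}\label{sec:log}
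We now fix a limit from Proposition~\ref{prop:limit}. Both positivity and the expansion of $\ln V$ rest on one estimate for $D^\beta$ near a point.

\begin{lemma}[Local regularity]\label{lem:local}
Let $\rho$ be a continuous function from $\R$ to a Banach space, and let $s\in\R$, $a>\beta$ and $b\ge0$ with $a+b<1+\beta$. Assume that
\[
 \|\rho_x-\rho_y\|\le K|x-y|^a\max\{|x-s|,|y-s|\}^b\qquad\text{for }x,y\in[s-2,s+2],
\]
and that $\|\rho_x-\rho_s\|\le K|x-s|^\theta$ for $x\le s-2$. Then for $|t-s|\le1$,
\[
 \|D^\beta\rho(t)-D^\beta\rho(s)\|\le CK|t-s|^{a+b-\beta}.
\]
\end{lemma}

\begin{proof}
We may take $s=0$ and $\rho_0=0$. Let $\Delta=|t|$. Up to a constant, $D^\beta\rho(t)$ is $\int_{-\infty}^t(\rho_t-\rho_x)(t-x)^{-1-\beta}dx$. The part $x>-2\Delta$ of this integral is at most $CK\Delta^{a+b-\beta}$, and the same holds for $D^\beta\rho(0)$. The remaining parts differ by at most
\[
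 C\|\rho_t\|\,\Delta^{-\beta}+C\Delta\int_{-\infty}^{-2\Delta}\|\rho_x\|\,|x|^{-2-\beta}dx\le CK\Delta^{a+b-\beta}.\qedhere
\]
\end{proof}

For positivity we improve the modulus of continuity near a zero by iteration. This idea is due to Mytnik, Perkins and Sturm \cite{MPS06}, who use it for the stochastic heat equation.

\begin{proposition}[The variance never vanishes]\label{prop:positive}
Almost surely, $V_t>0$ for all $t\in\R$.
\end{proposition}

\begin{proof}
We may assume that $\nu>0$. We first invert the derivative. For $s<t$,
\begin{equation}\label{eq:invert}
 \nu\,\Gamma(\beta)\,(q_t-q_s)=\int_\R\bigl((t-x)_+^{\beta-1}-(s-x)_+^{\beta-1}\bigr)V_x\,dx .
\end{equation}
The kernel has integral zero, so this is the classical inversion formula for $D^\beta$ when $q$ is smooth with compact support \cite[Sections~5 and~6]{SKM93}. The kernel also decays as $|x|^{\beta-2}$, and $\theta<\beta<1-\beta$. By a cutoff and dominated convergence, the formula therefore extends to smooth $q$ with $|q|+|q'|\le C(1+|x|)^\theta$. Mollification commutes with $D^\beta$ and extends it to our $q$, as $q$ and $V$ grow at most as $|x|^\theta$. In particular, $V$ cannot vanish on a half-line $(-\infty,s]$. Otherwise $q$ would be constant there by \eqref{eq:invert}, which gives $V=1$.

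Next, $Z$ is a time-changed Brownian motion \cite[Section~V.1]{RY99}, and the drift of $q$ is locally bounded by a multiple of $V$. Almost surely, for every $a<1/2$ and every compact set, there is thus a random $C$ with
\begin{equation}\label{eq:selfnorm}
 |q_x-q_y|\le C\Bigl(\int_y^xV_r^2\,dr\Bigr)^a\qquad\text{for all }y<x\text{ in this set}.
\end{equation}
The rest of the argument is pathwise. Suppose that $V_s=0$. Fix $b_*\in(1-\beta,1)$, and take $a$ so close to $1/2$ that $a(1+2b_*)>1$ and $a+2ab-\beta\ge b+H/2$ for all $b\in[0,1]$. Assume that $V_x\le C|x-s|^b$ on $[s-2,s+2]$, which is true for $b=0$. By \eqref{eq:selfnorm}, $q$ then satisfies the hypothesis of Lemma~\ref{lem:local} with the first exponent $a$ and any second exponent up to $2ab$. The lemma improves the bound on $V_x=V_x-V_s$ to the exponent $\min\{a+2ab-\beta,\,b_*\}$. After finitely many rounds we reach $b=b_*$.

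By \eqref{eq:selfnorm} we now have $q_{s+\Delta}-q_s=o(\Delta)$ as $\Delta\to0^+$. However, for $\Delta\le1$ we obtain from \eqref{eq:invert}
\[
 \nu\,\Gamma(\beta)\,(q_{s+\Delta}-q_s)\le C\Delta^{\beta+b_*}-\Delta\,(1-\beta)\int_{-\infty}^s(s+1-x)^{\beta-2}\,V_x\,dx .
\]
The last integral is positive and $\beta+b_*>1$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
By Propositions~\ref{prop:limit} and~\ref{prop:positive}, we can define $dW=dZ/V$ and $dB=dP/\sqrt V$. By L\'evy's characterization they are Brownian motions with the correlation $\chi$, which proves \eqref{eq:limit}. The limit of $\sqrt T(1-\Phi(\gamma_n))$ follows from the mean value theorem, as $\Phi'\to1/\gamma_\infty$ and $\gamma'(w_n)\to\kappa$.

For (i) we have $V=1$, such that $q_t=e^{-\kappa(t-s)}q_s+\int_s^te^{-\kappa(t-r)}dW_r$. Letting $s\to-\infty$ and using the growth bound, we obtain $q=q^0$ and $Y=Y^0$. The limit is thus unique. As $\nu_d\to0$ and $Y^d$ is tight, $\nu_d^{-1}\ln(1+\nu_dY^d)-Y^d$ tends to zero locally uniformly in probability.

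For (ii), let $s$ and $t$ range over a compact set with $|t-s|\le1$, and let $p\ge2$. By \eqref{eq:limit} and the moment bounds, $q$ is locally H\"older of order $1/2$ as a function with values in $L^p$. Lemma~\ref{lem:local} with $b=0$ gives $\|V_t-V_s\|_p\le C_p|t-s|^H$. Now fix $s$ and let $\rho_x=q_x-V_s\,q^0_x$. For $y<x$ in $[s-2,s+2]$,
\[
 \rho_x-\rho_y=\int_y^x(V_r-V_y)\,dW_r+(V_y-V_s)(W_x-W_y)-\kappa\int_y^x\bigl(V_rq_r-V_sq^0_r\bigr)dr .
\]
By the inequalities of Burkholder and H\"older, the $L^p$ norm of this increment is at most $C_p|x-y|^{1/2}\max\{|x-s|,|y-s|\}^H$. Lemma~\ref{lem:local} with $a=1/2$ and $b=H$ then gives
\[
 \bigl\|V_t-V_s-\nu V_s\,(Y^0_t-Y^0_s)\bigr\|_p\le C_p|t-s|^{2H}.
\]
Let $\Omega_k$ be the event that $V\ge1/k$ on the compact set. On this event,
\[
 \bigl|\ln V_t-\ln V_s-(V_t-V_s)/V_s\bigr|\le k^2(V_t-V_s)^2 .
\]
The increments of $\one_{\Omega_k}(\ln V-\nu Y^0)$ thus have $L^p$ norms of at most $C_{p,k}|t-s|^{2H}$ for every $p$. Kolmogorov's criterion gives the H\"older continuity on $\Omega_k$. By Proposition~\ref{prop:positive}, these events exhaust the probability space.
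\end{proof}

Roughness is estimated in \cite{GJR18,Ram26} from the variogram of a logarithm. We can now compute this statistic for our limit.

\begin{corollary}[Variogram]\label{cor:variogram}
Every limit in Theorem~\ref{thm:rough}(ii) satisfies, in probability as $\Delta\to0^+$,
\[
 \Delta^{-2H}\int_0^1\bigl(\ln V_{t+\Delta}-\ln V_t\bigr)^2dt\longrightarrow c_H\,\nu^2 .
\]
\end{corollary}

The constant is deterministic, so the volatility of the log-variance does not depend on the level of the variance.

\begin{proof}
By Theorem~\ref{thm:rough}(ii), $\ln V$ differs from $\nu\sqrt{c_H}\,B^H$ by a path that is H\"older continuous of some order above $H$, which does not contribute. By self-similarity, the statistic for $B^H$ has the law of $\Delta\int_0^{1/\Delta}(B^H_{t+1}-B^H_t)^2dt$. This average tends to one by the ergodic theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

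We asked whether the gradient rule of market makers can by itself account for rough volatility. In the market studied here it does. The noise of SGD supplies the self-excitation, the finite smoothness of the signals supplies the power law, and the capital of the desks carries the norm of the kernel to one. The resulting variance has the log-normal local behavior found in data. Its Hurst parameter depends only on the smoothness of the signals, and the value $H=0.1$ corresponds to the Mat\'ern smoothness $h=3/4$.

Several points remain open. For $\nu>0$ we describe every subsequential limit, but we do not prove that \eqref{eq:limit} has a unique law on the whole line. We do not treat $\nu_d\to\infty$, and the waiting time $T^{5/\beta}$ is not optimized. Our market differs from the protocol of \cite{Ram26} in that its imbalance is linear, it has no trend following and it has no boundary at the mid price. Finally, we have not tested on data the predicted relation between $H$ and the correlation of information across the book.

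\end{document}
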